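# Control by Partition in Fallback Voting and the Majority W-Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study control by partition in fallback voting, in the unique-winner model, parameterized by the size of the smaller part. If tied subelection winners are promoted, destructive control by partition of voters is complete for the third level of the majority W-hierarchy, and destructive control by partition of candidates is complete for the fourth. The constructive versions are W[4]-hard and W[5]-hard, respectively. If tied winners are eliminated, partition of voters is W[2]-complete, and destructive partition of candidates is complete for the second majority level. Destructive control by adding or deleting $k$ candidates and MaxCover with $k$ sets, parameterized by $k$, are complete for that level as well.

## 1 Introduction

Many collective decisions take two rounds. A search engine makes a shortlist before it ranks, and a committee screens applicants before it votes. Whoever organizes such a process has some say over who takes part in which round. Small exceptions are the easiest to justify: a few candidates skip the qualification, or a few voters meet separately and send their own nominee.

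Erdélyi and Fellows [EF10] measured an attack on a fallback election by the amount of action it takes, namely the number of candidates or voters added or deleted, and proved six such problems W[2]-hard. A partition also has an amount of action: the number of candidates or voters split off from the rest. How hard is control by partition when this number is small?

The answer reflects how fallback voting works. It compares each position in a vote with a level, and then compares the resulting counts with a majority. One round thus evaluates two layers of threshold gates, and ties can carry the values of many gates into the next round. We show that these layers determine the complexity exactly. Standard types of control for this one voting system are complete for the second, third, and fourth levels of the W-hierarchy over majority gates.

## 2 Preliminaries

Constructive control is due to Bartholdi, Tovey, and Trick [BTT92]. Destructive control and the two tie-handling rules are due to Hemaspaandra, Hemaspaandra, and Rothe [HHR07]. Erdélyi, Fellows, Rothe, and Schend [EFRS15] show that 20 of the 22 standard types are NP-hard for fallback voting. Their parameterized results, like those of [EF10], are W[2] lower bounds for adding and deleting. Erdélyi, Hemaspaandra, and Hemaspaandra [EHH15] study partitions into equal parts under classical complexity, and suggest making the number of byes part of the input.

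The majority hierarchy is due to Fellows et al. [FFH+10]. Bredereck et al. [BCF+14, Key question 8] ask for accessible complete problems for it, and suggest looking in social choice. Barceló et al. [BMPS20] place problems about neural networks between two of its levels. We know of no voting problem previously shown complete for a level above the first. Skowron and Faliszewski [SF13] show that MaxCover is W[2]-hard and in W[P], and leave its exact complexity open.

### 2.1 Elections and Electoral Control

**Definition 2.1 ([BS09]).** In a *fallback election* $(C,V)$, each voter approves of some candidates and ranks those. The *level $i$ score* of $c$ is the number of voters who have $c$ among their first $i$ approved candidates. If some candidate's score exceeds $\|V\|/2$ on some level, the winners are the candidates with the highest score on the first such level. Otherwise the candidates with the most approvals win.

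*Bucklin voting* is the special case in which every voter ranks all candidates. When only some candidates run, the votes are restricted to them.

In control by *adding* candidates or voters, the chair may add at most $k$ of them from a given pool. In control by *deleting*, the chair may delete at most $k$ of them, but not the distinguished candidate. The parameter is $k$.

In the partition problems, the *survivors* of a subelection are all its winners under the rule TP (ties promote). Under TE (ties eliminate), only a unique winner survives. All of $V$ votes in the final.

**Name:** Control by Partition of Candidates.
**Instance:** An election $(C,V)$, a candidate $c\in C$, and a positive integer $k$.
**Parameter:** $k$.
**Question:** Can $C$ be split into $C_1,C_2$ with $\min(\|C_1\|,\|C_2\|)\le k$ so that $c$ is the unique winner of the final between $C_2$ and the survivors of $(C_1,V)$?

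We say that the members of $C_2$ get a *bye*. In *run-off partition of candidates*, the final is instead between the survivors of $(C_1,V)$ and those of $(C_2,V)$.

**Name:** Control by Partition of Voters.
**Instance:** An election $(C,V)$, a candidate $c\in C$, and a positive integer $k$.
**Parameter:** $k$.
**Question:** Can $V$ be split into $V_1,V_2$ with $\|V_1\|\le k$ so that $c$ is the unique winner of the final between the survivors of $(C,V_1)$ and those of $(C,V_2)$?

These are the *constructive* problems. The *destructive* problems ask that $c$ not be the unique winner.

### 2.2 Parameterized Complexity

Hardness refers to many-one FPT-reductions. We use two facts from [DF99]. First, Hitting Set is W[2]-complete: given a family of sets and a parameter $k$, is there a set of at most $k$ elements that meets them all? Second, for $t\ge2$ it is W[$t$]-complete to decide whether a formula with $t$ alternating layers of AND and OR over literals, with AND on top, has a satisfying assignment with exactly $k$ ones.

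A *majority gate* outputs 1 if more than half of its incoming wires carry 1. Parallel wires and constants are allowed. A gate is *large* if its fan-in exceeds three. The *weft* of a node is the largest number of large gates on a path ending in that node.

The class $\mathrm{W_{maj}}[t]$ consists of the problems that reduce, for some fixed $d$, to the following one. Given a majority circuit of weft at most $t$ and depth at most $d$, and a parameter $k$, is there a satisfying assignment with exactly $k$ ones? It is known that $\mathrm{W}[t]\subseteq\mathrm{W_{maj}}[t]$, with equality for $t=1$ [FFH+10].

For constructive control we introduce the class $\wedge\mathrm{W_{maj}}[t]$. Its definition is the same, except that one assignment must satisfy a whole list of such circuits.

### 2.3 Transversals and Sums

Let a finite set $X$ be partitioned into nonempty *blocks* $X_1,\dots,X_k$, where $k\ge2$. A *transversal* is a set $S\subseteq X$ with exactly one element from each block. In problems about transversals, the parameter is the number of blocks. Brackets $[\cdot]$ denote truth values.

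A *selection circuit* has the variables $x_u=[u\in S]$ and constants as inputs. Its small gates are NOT, binary AND, and binary OR. Its large gates test linear inequalities whose integer coefficients are written in unary.

**Lemma 2.2.** *Fix $t\ge2$ and a depth bound. Deciding whether some transversal satisfies a selection circuit of weft $t$ is in $\mathrm{W_{maj}}[t]$. For a list of such circuits, the problem is in $\wedge\mathrm{W_{maj}}[t]$.*

**Proof.** Replace negative terms $-g$ by $\neg g-1$, and push all negations to the variables. A node of weft 0 depends on a bounded number of blocks. On transversals it is therefore a sum of polynomially many mutually exclusive conjunctions of boundedly many unnegated variables.

A large gate that reads such a node can read these conjunctions instead. A small gate of positive weft, or the output, can read their large OR. This removes all negations and keeps the weft at most $t$. Each gate is now a majority gate padded with constants. Finally, conjoin the weft-2 check that every block contains a true variable, and ask for $k$ ones. ∎

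Constants can be avoided here. Add a variable $\top$ and $2k+2$ idle variables, and ask for $k+1$ ones. The majority of all variables is then 0. In the check, also require $\top$, pad the ORs with $\top$, and pad the AND with this 0. Elsewhere, $\top$ and an idle variable serve as constants.

To choose $k$ objects from a list, take $k$ copies of the list as blocks and impose the weft-2 condition that no object is chosen twice. The indicator of an object is then a sum of $k$ variables. Applying this to the formulas of Section 2.2 gives, for $t\ge2$,
$$\mathrm{W}[t+1]\subseteq\wedge\mathrm{W_{maj}}[t]\subseteq\mathrm{W_{maj}}[t+1].\tag{1}$$

Our reductions start from more restricted expressions.

- A *1-gate* is a function $\operatorname{miss}_A(S)=[S\cap A=\emptyset]$, where $A\subseteq X$.
- A *$j$-sum* is an integer plus an integer combination of $j$-gates.
- A *$(j+1)$-gate* is $[F\ge0]$, where $F$ is a $j$-sum.

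Expressions are written out in full with unary numbers, so the length of a sum bounds its absolute value. On transversals, the 1-gates are exactly the indicators of *boxes*, that is, of conditions that restrict each block separately. Since $g=[g-1\ge0]$ for every gate $g$, each $j$-sum is also a $(j+1)$-sum.

The following manipulations are familiar from threshold circuits [HMP+93, Bei94].

**Lemma 2.3.** *Fix $j$ and $r$. The following can be done in polynomial time, with equality on all transversals.*

*(a) A $j$-sum can be written as a constant plus $j$-gates, and also as a constant minus $j$-gates, with repetitions allowed.*

*(b) A Boolean-valued function of $r$ many $j$-sums, given by its table, can be written as $[F\in T]$ for one $j$-sum $F$ and a set $T$ of integers. It can also be written as a $(j+1)$-sum.*

*(c) A product of two $j$-sums can be written as a $j$-sum.*

**Proof.** (a) It suffices to write $1-g$ as a sum of $j$-gates. The complement of a box is a disjoint union of $k$ boxes, according to the first block whose restriction fails. For $j\ge2$, use $1-[F\ge0]=[-F-1\ge0]$.

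(b) Let $B$ exceed twice the length of each of the sums $F_1,\dots,F_r$. Then $F=\sum_iB^iF_i$ determines them all. Moreover, $[F\in T]=\sum_{z\in T}([F-z\ge0]-[F-z-1\ge0])$.

(c) Multiply out. For $j=1$, use $\operatorname{miss}_A\operatorname{miss}_{A'}=\operatorname{miss}_{A\cup A'}$. For $j\ge2$, apply (b) to each product of two gates. ∎

## 3 Results

| Control by | Constructive | Destructive |
|---|---|---|
| Adding or deleting candidates | $\boldsymbol{\wedge}\mathbf{W_{maj}[2]}$ | $\mathbf{W_{maj}[2]}$ |
| (Run-off) partition of candidates, TE | $\boldsymbol{\wedge}\mathbf{W_{maj}[2]}$ | $\mathbf{W_{maj}[2]}$ |
| (Run-off) partition of candidates, TP | $\boldsymbol{\wedge}\mathbf{W_{maj}[4]}$ | $\mathbf{W_{maj}[4]}$ |
| Adding or deleting voters | $\mathbf{W[2]}$ | in P |
| Partition of voters, TE | $\mathbf{W[2]}$ | $\mathbf{W[2]}$ |
| Partition of voters, TP | $\boldsymbol{\wedge}\mathbf{W_{maj}[3]}$ | $\mathbf{W_{maj}[3]}$ |

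Table 1: Fallback voting, parameterized by the amount of action. Boldface entries are completeness results obtained here. The P entry and the W[2]-hardness of the other adding and deleting problems are in [EF10, EFRS15].

Table 1 gives the classification. We first put majority circuits into a normal form and build an election that can evaluate it. The lower bounds follow in Sections 3.3 and 3.4, and the matching upper bounds in Section 3.5.

### 3.1 A Normal Form

The first lemma turns the lowest layer of majority gates into boxes. It combines the replacement of numbers by digit vectors, as in [ALW14], with the usual inner-product test for equality.

**Lemma 3.1.** *For $k\ge2$ and $M\ge1$ there is a positive integer $Q\le(kM)^3$ with the following property. Given $\omega\colon X\to\{0,\dots,M\}$ and $T\subseteq\{0,\dots,kM\}$, one can compute in time $f(k)(M+\|X\|)^{O(1)}$, for a computable $f$, a 1-sum that equals $Q\cdot[\sum_{u\in S}\omega(u)\in T]$ on every transversal $S$.*

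**Proof.** Let $m$ be least with $k^m>M$, and let $q$ be the least prime above $k^2$. Then $q<2k^2\le k^3$, so $Q=q^m\le(kM)^3$.

Let $\delta(u)$ be the vector of the $m$ base-$k$ digits of $\omega(u)$, and put $\delta(S)=\sum_{u\in S}\delta(u)$. All entries of $\delta(S)$ are less than $q$. For $z\in\{0,\dots,q-1\}^m$ put $\operatorname{val}(z)=\sum_{i=0}^{m-1}z_ik^i$. Then $\operatorname{val}(\delta(S))=\sum_{u\in S}\omega(u)$.

Over the field $\mathbb Z_q$, a nonzero linear form takes all values equally often. Hence $\sum_a([a\cdot b=0]-[a\cdot b=1])=Q\,[b=0]$ for every $b\in\mathbb Z_q^m$, and
$$Q\Big[\sum_{u\in S}\omega(u)\in T\Big]=\sum_{z:\operatorname{val}(z)\in T}\ \sum_{a\in\mathbb Z_q^m}\Big([a\cdot\delta(S)=a\cdot z]-[a\cdot\delta(S)=a\cdot z+1]\Big).$$
Each bracket on the right depends only on the $k$ residues $a\cdot\delta(u)$, $u\in S$. Prescribing one residue per block defines a box. The right side is thus a signed sum of at most $2Q^2q^k$ 1-gates. ∎

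**Theorem 3.2.** *Let $t\ge2$. Deciding whether a given $(t-1)$-sum is nonnegative on some transversal is $\mathrm{W_{maj}}[t]$-complete. Deciding whether some transversal makes all $(t-1)$-sums in a given list nonnegative is $\wedge\mathrm{W_{maj}}[t]$-complete.*

**Proof.** Membership follows from Lemma 2.2. For hardness, take majority circuits of weft $t$ and depth $d\ge1$ on variables $\xi_1,\dots,\xi_n$, with $\kappa$ ones required. We may assume $2\le\kappa\le n$. Put $r=3^d$.

For each nonempty $I\subseteq\{1,\dots,\kappa\}$ with $\|I\|\le r$, create a block $X_I$ of all injective maps $I\to\{1,\dots,n\}$. Call a transversal *consistent* if its members are restrictions of one map. That map is injective, and its image gives an assignment with $\kappa$ ones. Every such assignment arises in this way.

Let $\Delta$ count the pairs $(I,i)$ with $i\in I$ for which the maps chosen from $X_I$ and $X_{\{i\}}$ differ at $i$. Splitting by the value at $i$ shows that $\Delta$ is a 1-sum. It is zero on consistent transversals and positive on the others. We now express the nodes of the circuits on consistent transversals.

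A node of weft 0 is an integer polynomial in at most $r$ variables. A nonconstant monomial $\prod_{j\in J}\xi_j$ equals the number of chosen maps with image $J$. So any sum of nodes of weft 0 is a constant plus $\sum_{u\in S}\omega(u)$, with polynomially bounded $\omega$. As $\|S\|$ is fixed, we can shift $\omega$ to be nonnegative.

Tracing back through small gates shows that a node of weft at most $j$ is a function of at most $r$ variables and large gates of weft at most $j$. For $j=1$, it is thus a function of $r$ sums of the form just described. Merge these into one by using a large base, as in Lemma 2.3(b). Lemma 3.1, with a common bound $M$, gives one integer $Q$ such that $Q$ times each node of weft at most 1 is a 1-sum.

Consequently, a large gate of weft at most 2 is a function of one 1-sum, and any node of weft at most 2 is a function of $r$ many 1-sums. By Lemma 2.3(b), such a node is a 2-sum. By induction, for $2\le j\le t$, a node of weft at most $j$ is a function of $r$ many $(j-1)$-sums, and hence a $j$-sum. In particular, each output has the form $[F\in T]$ for a $(t-1)$-sum $F$.

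For a single circuit we may assume $T\neq\emptyset$. Add $T$ as a new block. The number $z$ chosen from it is a 1-sum, and we output $-(F-z)^2-\Delta$.

For a list, we output $-\Delta$ and, for each circuit, the sums $(F-z)^2-1$ for all integers $z\notin T$ with $|z|$ at most the length of $F$.

These are $(t-1)$-sums by Lemma 2.3(c). They are nonnegative exactly when the transversal is consistent and each $F$ takes a value in its set $T$ (the chosen value, in the single-circuit case). Apart from Lemma 3.1, there are boundedly many stages of polynomial growth, so this is an FPT-reduction. ∎

MaxCover asks whether at most $k$ sets from a given family cover at least a given number of elements.

**Corollary 3.3.** *MaxCover, parameterized by $k$, is $\mathrm{W_{maj}}[2]$-complete.*

**Proof.** The covering condition is a threshold of ORs, which gives membership. For hardness, write a 1-sum as $F=\tau-\sum_{A\in\mathcal A}\operatorname{miss}_A$, where we may assume $\tau\ge0$. Append $\tau+1$ copies of each block to the list $\mathcal A$. Let each $u\in X$ cover the entries of $\mathcal A$ that contain it. A set of at most $k$ elements leaves at most $\tau$ entries uncovered if and only if it is a transversal with $F\ge0$. ∎

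### 3.2 The Basic Election

A *$t$-contest* consists of blocks $X_1,\dots,X_k$, a set $P$ of *players* with a member $p$, and a $(t-1)$-sum $F_c$ for each player $c$, where $F_p=0$. The *leaders* at a transversal $S$ are the players that maximize $F_c(S)$. An election *simulates* the contest for a control type if, with budget $k$:

- the chair can prevent $p$ from being the unique winner if and only if, at some transversal, $p$ is not the only leader;
- the chair can make a player $w\ne p$ the unique winner if and only if, at some transversal, $w$ is the only leader.

If every $t$-contest can be simulated by a polynomial-time construction, then destructive control is $\mathrm{W_{maj}}[t]$-hard and constructive control is $\wedge\mathrm{W_{maj}}[t]$-hard. Both follow from Theorem 3.2. For a single sum $F$, let one player besides $p$ have the sum $F$. For a list, let $F_w=1$ and add a player with the sum $-F$ for each $F$ in the list.

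As in [EF10], our votes test a condition by moving a candidate across a fixed level. Here the same votes must work in two rounds, so we use two levels, $\ell$ for the first round and $\lambda$ for the final.

**Construction 3.4.** We are given $k\ge2$ and disjoint candidate sets $P$, $G$, and $O$, with $p\in P$. Each player $c\in P$ has an integer $\tau_c$ and a list of *tests* $(A,\theta)$, where $A\subseteq G$ and $0\le\theta\le\|G\|$. For $G'\subseteq G$ put
$$\Phi_c(G')=\tau_c+\sum_{\text{tests }(A,\theta)\text{ of }c}\big[\|A\cap G'\|\le\theta\big].$$
In applications, a test with $\theta<0$ is dropped, and a threshold above $\|G\|$ is lowered to $\|G\|$.

Let $\lambda=\|P\cup G\cup O\|+k+2$. Let $Z$ be the union of disjoint sets $Z_0,\dots,Z_{8k}$ of $\lambda$ new candidates each. The members of $K=P\cup G\cup Z$ are the *contenders*. Put $\ell=\|K\cup O\|+2$.

The symbol $\Box^i$ stands for $i$ new candidates, called *pads*, which are different in every occurrence in every vote. Each application now supplies an integer $\rho\ge0$ and a list of *heads*. A head is a ranking of pads and of fewer than $\lambda$ members of $K\cup O$.

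Let $R$ be the maximum of $\rho$, all $|\tau_c|$, and the lengths of the test lists. Give each player $c$ another $2R+1+\tau_c$ *trivial* tests $(\emptyset,0)$, which do not count in $\Phi_c$. Let $s$ be the total number of heads and tests, and let $h_c$ be the number of heads containing $c$. Put
$$\mu=12k(s+R+1),\qquad N=\mu-\rho,\qquad N_c=\mu-R-1-h_c\quad(c\in P).$$
Then $0\le N_c\le N$. The candidate set $C$ consists of $K$, $O$, and the pads. The collection $V$ has $2\mu-1$ voters, so a strict majority is $\mu$.

1. For each head there is one vote beginning
$$\text{head}\quad\Box^{\ell+k}\quad Z_*.$$
2. For each test $(A,\theta)$ of each player $c$ there is one vote beginning
$$\Box^{\ell+k}\quad A\quad(\lambda-1-\theta\text{ members of }Z_0)\quad c\quad Z_*.$$
3. For $1\le i\le N$, with $P_i=\{c\in P: i\le N_c\}$, there is one vote beginning
$$P_i\quad Z_*\quad K\quad\Box^{\ell+k}.$$
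4. All remaining votes begin
$$\Box^{\ell+k}\quad Z_*.$$

Here $Z_*$ cycles through $Z_1,\dots,Z_{8k}$ from one vote to the next. Every vote continues with $K$ and then with all other candidates. Sets are listed in a fixed order in which $p$ comes first, and only the first occurrence of a candidate in a vote is kept. All votes are complete rankings.

**Lemma 3.5.** *This election has the following properties.*

*(a) For $G'\subseteq G$ and $O'\subseteq O$, the winners of $(P\cup Z\cup G'\cup O',V)$ are the players that maximize $\Phi_c(G')$.*

*(b) If $p\in C'\subseteq C$ and $\|C'\|\le2k$, then $p$ is the unique winner of $(C',V)$.*

*(c) Suppose at most $k$ candidates are deleted. On levels $\ell-1$ and $\ell$, each remaining contender gets a point from every vote in group 3, and gets further points only from heads containing it. All other candidates have level $\ell$ score at most $s$.*

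**Proof.** (a) No pads are present, and the first $\lambda$ positions of each vote end no later than $Z_*$. A candidate outside $P$ therefore has level $\lambda$ score at most $s+1+\mu/(4k)<\mu$.

A player $c$ gets $h_c+N_c=\mu-R-1$ points from groups 1 and 3, both on level $\lambda-1$ and on level $\lambda$. In the vote for one of its tests, $c$ has position $\|A\cap G'\|+\lambda-\theta$. For a trivial test this is exactly $\lambda$. Hence the level $\lambda-1$ score of $c$ is at most $\mu-1$, and its level $\lambda$ score is $\mu+R+\Phi_c(G')\ge\mu$.

(b) A candidate $c$ precedes $p$ in at most $s$ votes of groups 1 and 2. In the other groups it does so only if $c\in Z_*$, or if $c\in P_i$ and $p\notin P_i$. These cases cover at most $1+\mu/(4k)$ and $s$ votes, respectively. So $p$ fails to be first in at most $2k(2s+1)+\mu/2<\mu$ votes, and $p$ wins on level 1.

(c) In every vote, at least $\ell$ pads of the displayed $\Box^{\ell+k}$ remain, so nothing after them counts. In group 3, exactly the contenders precede these pads, and $\|K\|<\ell-1$. ∎

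### 3.3 Candidate Control

We first choose heads for a round from which some candidates are absent. Fix a set $H$ of $k$ members of $Z_0$.

**Lemma 3.6.** *Let $O=X$, and let a 1-sum $E_c$ be given for each contender $c$. The heads and $\rho$ can be chosen in polynomial time so that, for every $S\subseteq C$ with $\|S\|\le k$:*

*(a) If $S$ is a transversal, the winners of $(C-S,V)$ are the contenders that minimize $E_c(S)$.*

*(b) Otherwise, $p$ is the unique winner of $(C-S,V)$ if $p\notin S$, and all winners lie in $H$ if $p\in S$.*

**Proof.** By Lemma 2.3(a), write $E_c=\sigma_c+\sum_{A\in\mathcal A_c}\operatorname{miss}_A$. Put $B=k+1+2\max_c(|\sigma_c|+\|\mathcal A_c\|)$. Append to $\mathcal A_c$ another $B$ copies of each block if $c\in H$, and $2B$ copies if $c\in K-H-\{p\}$. The resulting sums $E'_c$ agree with $E_c$ on transversals.

For the extended lists, put $U=\max_c(|\sigma_c|+\|\mathcal A_c\|)$ and $\rho=U+k+1$. Each contender $c$ gets the following heads:

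1. one head $\ A\ \ \Box^{\ell-\|A\|}\ \ c\ $ for each $A\in\mathcal A_c$;
2. $2U+k+1-\sigma_c-\|\mathcal A_c\|$ heads $\ \Box^{\ell-1}\ \ c$.

At most $k$ heads lose a pad. Among the others, a head of the first kind gives $c$ a point on level $\ell$ exactly if $S$ meets $A$, and a head of the second kind has $c$ in position $\ell$. By Lemma 3.5(c), a contender $c\notin S$ has level $\ell-1$ score at most $N+U+k=\mu-1$. Its level $\ell$ score is
$$\mu+U-E'_c(S\cap X)+\varepsilon_c\ \ge\ \mu,$$
where $0\le\varepsilon_c\le k$, and $\varepsilon_c=0$ if $S$ contains no pad. This proves (a).

If $S$ is not a transversal, it misses $b\ge1$ blocks. The appended blocks cost $p$ nothing, cost each member of $H$ exactly $Bb$ points, and cost every other contender $2Bb$ points. The remaining terms contribute less than $B$ to any difference of scores. So $p$, if present, beats all other contenders, and every present member of $H$ beats all contenders outside $H\cup\{p\}$. If $p\in S$, some member of $H$ is present. This proves (b). ∎

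**Theorem 3.7.** *In fallback and Bucklin voting, control by adding candidates, by deleting candidates, and by partition or run-off partition of candidates under TE is $\mathrm{W_{maj}}[2]$-hard in the destructive case and $\wedge\mathrm{W_{maj}}[2]$-hard in the constructive case.*

**Proof.** We simulate a given 2-contest.

*Adding candidates.* Take $G=X$, $O=\emptyset$, no heads, and $\rho=0$. Write $F_c=\tau_c+\sum_A\operatorname{miss}_A$, and give $c$ the corresponding tests $(A,0)$. Give $p$ another $B$ tests $(X_i,0)$ for each block, where $B$ exceeds the lengths of these sums. Let $P\cup Z$ be the qualified candidates, let $X$ be the pool, and discard the pads.

By Lemma 3.5(a), adding a transversal elects its leaders. Any other set of at most $k$ candidates misses a block and leaves $p$ the unique winner.

*Deleting candidates.* Take $G=\emptyset$, $O=X$, all $\tau_c=0$, and empty test lists. Apply Lemma 3.6 with $E_c=-F_c$ for $c\in P$ and $E_c=1$ for $c\in Z$. As $E_p=0$, deleting a transversal elects its leaders. Any other deletion elects $p$ alone, unless $p$ is deleted. Deleting $p$ is forbidden in the destructive problem, and it elects no player.

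*Partition under TE.* Use the same election as for deleting. Suppose first that the small part $S$ gets byes or is one side of a run-off partition. The final then has at most $k+1\le2k$ candidates.

If $S$ is not a transversal, $p$ reaches the final. Indeed, either $p\notin S$ and Lemma 3.6(b) applies, or $p$ has a bye, or $p$ wins $(S,V)$ by Lemma 3.5(b). Then $p$ wins the final by Lemma 3.5(b).

If $S$ is a transversal, a player reaches the final exactly if it is the only leader. It then wins, since groups 3 and 4 form a majority and rank it above all of $X$.

It remains to consider a partition without run-off in which $C_1$ is small. The final is $(C-S,V)$ for some $S\subseteq C_1$, and $p\notin S$ by Lemma 3.5(b). This is a deletion of the kind already treated. ∎

Under TP, any number of candidates can survive the first round. We let each of them stand for a true gate.

**Theorem 3.8.** *In fallback and Bucklin voting, control by partition or run-off partition of candidates under TP is $\mathrm{W_{maj}}[4]$-hard in the destructive case. In the constructive case it is $\wedge\mathrm{W_{maj}}[4]$-hard, and hence $\mathrm{W}[5]$-hard.*

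**Proof.** Let a 4-contest be given. Two applications of Lemma 2.3(a) write each $F_c$ as $\tau_c$ plus a sum of terms
$$[g_1+\dots+g_r\le\theta],$$
where the $g_i$ are 2-gates. Write each $g_i=[F\ge0]$ as $\sum_z[F=z]$, with $z$ running from 0 to the length of the 1-sum $F$.

For each occurrence of a bracket $[F=z]$, put a new candidate $g$ into $G$, and let $E_g=(F-z)^2$. This is a 1-sum by Lemma 2.3(c). The displayed term becomes a test $(A,\theta)$ of $c$, where $A$ consists of the candidates made for that term. For a transversal $S$, put $G(S)=\{g\in G:E_g(S)=0\}$. Then
$$\Phi_c(G(S))=F_c(S).$$
Take $O=X$ and $E_c=0$ for $c\in P\cup Z$, and choose the heads by Lemma 3.6.

We claim that this election simulates the contest. Suppose first that the small part $S$ gets byes or is one side of a run-off partition.

If $S$ is a transversal, the survivors of $(C-S,V)$ are $P\cup Z\cup G(S)$ by Lemma 3.6(a). They are joined by a subset of $O$. By Lemma 3.5(a), the winners of the final are exactly the leaders at $S$.

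If $S$ is not a transversal, $p$ reaches the final as in the previous proof. By Lemma 3.6(b), at most $k$ candidates survive from $C-S$. The final thus has at most $2k$ candidates, and $p$ is its unique winner.

Finally, suppose there is no run-off and $C_1$ is small. A nonempty $C_1$ has a survivor, and $p$ survives if $p\in C_1$. So the final is $(C-S,V)$ with $\|S\|<k$ and $p\notin S$. By Lemma 3.6(b), $p$ is again the unique winner.

This proves the claim. The W[5]-hardness follows from (1). ∎

### 3.4 Voter Control

**Theorem 3.9.** *In fallback and Bucklin voting, control by partition of voters under TP is $\mathrm{W_{maj}}[3]$-hard in the destructive case. In the constructive case it is $\wedge\mathrm{W_{maj}}[3]$-hard, and hence $\mathrm{W}[4]$-hard.*

**Proof.** Let a 3-contest be given, and put $n=\|X\|$. By Lemma 2.3(a), write each $F_c$ as $\tau_c$ plus a sum of terms
$$[\operatorname{miss}_{A_1}+\dots+\operatorname{miss}_{A_r}\le\theta].$$
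For $c\ne p$, add $B\sum_i([\operatorname{miss}_{X_i}\le0]-1)$, where $B$ exceeds the length of the sum. This preserves the form of $F_c$ and its values on transversals. On any set that misses a block, we now have $F_c<0=F_p$.

For each occurrence of a 1-gate $\operatorname{miss}_A$, put a new candidate $g$ into $G$, with $A_g=A$. Turn the displayed terms into tests as before. Let $A_c=\emptyset$ for $c\in P\cup Z$. Let $X^+$ consist of $X$ and $4k$ new elements. Take $O=\{y\}$, $\rho=n+2k$, and the following heads.

1. For each $u\in X^+$ there is a *selector* head, with just enough pads to put $p$ in position $\ell$:
$$y\quad\{g\in G:u\in A_g\}\quad\text{pads}\quad p.$$
2. For each $c\in K-\{p\}$ there are $n+3k-\|A_c\|$ heads $\ \Box^{\ell-1}\ \ c$.

By Lemma 3.5(c), in $(C,V)$ the level $\ell$ score of $p$ is $\mu+2k$, and that of every other contender is $\mu+k$. All level $\ell-1$ scores, and the level $\ell$ scores of noncontenders, are at most $\mu-2k$. The majority threshold of $V_2$ lies between $\mu-k$ and $\mu$. So $(C,V_2)$ is decided among the contenders on level $\ell$.

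A vote that gives $p$ a point on this level is either a selector vote or gives a point to every contender. Thus only moving selector votes can reduce the lead of $p$.

Suppose $V_1$ contains fewer than $k$ selector votes. Then $p$ is the unique winner of $(C,V_2)$. If $V_1$ is empty, all candidates tie there, so the final is $(C,V)$ and $p$ wins it. Otherwise $(C,V_1)$ is decided by a majority, since its votes are complete. Each of its winners occupies the deciding position in some vote, so there are at most $k$ of them. By Lemma 3.5(b), $p$ is the unique winner of the final.

Now suppose $V_1$ consists of the selector votes of a $k$-element set $S\subseteq X^+$. Then $y$ is the unique winner of $(C,V_1)$. The winners of $(C,V_2)$ are the contenders with score $\mu+k$, namely
$$P\cup Z\cup\{g\in G:S\cap A_g=\emptyset\}.$$
By Lemma 3.5(a), the final elects the players that maximize $F_c(S\cap X)$. These are the leaders if $S$ is a transversal, and $p$ alone otherwise. So the election simulates the contest, and (1) gives the W[4]-hardness. ∎

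**Theorem 3.10.** *In fallback voting, constructive and destructive control by partition of voters under TE are $\mathrm{W}[2]$-hard.*

**Proof.** Let $(X,\mathcal A,k)$ be a Hitting Set instance with $n=\|X\|$ and, without loss of generality, $k\ge3$. Let $X^+$ consist of $X$ and $4k$ new elements. The candidates are $p$, the set $L=\{w\}\cup\{g_A:A\in\mathcal A\}$, the set $Y=\{y_0,\dots,y_k\}$, and pads.

Put $\ell=k+\|L\|+1$, $a_w=0$, and $a_{g_A}=\|A\|$. Let $Y_*$ cycle through the $k$-element subsets of $Y$ from one vote to the next. We list only approved candidates.

1. For each $u\in X^+$ there is a selector vote $\ p\ \ Y_*\ \ \{g_A:u\in A\}$.
2. For each $c\in L$ there are $n+3k+1-a_c$ votes $\ Y_*\ \ \Box^{\ell-k-1}\ \ c$.
3. There are $N=(k+1)(s+1)$ votes $\ Y_*\ \ L\ \ p$, where $s$ is the number of votes in groups 1 and 2.
4. Votes approving of nobody bring the total to $2\mu-1$, where $\mu=N+n+2k$.

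On level $\ell$, candidate $p$ has $\mu+2k$ points and each member of $L$ has $\mu+k+1$. No candidate has more than $\mu-2k$ points on level $\ell-1$. Pads and members of $Y$ have at most $N$ approvals. So $(C,V_2)$ is decided on level $\ell$, and only moving selector votes can reduce the lead of $p$.

If $V_1$ has at most $k-2$ selector votes, $p$ is the unique winner of $(C,V_2)$. Otherwise $p$ wins $(C,V_1)$ on level 1. Thus $p$ always reaches the final, where it beats any pad or member of $Y$. No member of $L$ is the unique winner of $(C,V_1)$, because some $y_j$ occurs in every nonempty vote of $V_1$ and precedes all approved members of $L$ there.

We claim that a hitting set of size at most $k$ exists if and only if $p$ can be prevented from being the unique winner, and that $w$ can then be made the unique winner.

From left to right: Extend the hitting set to $k$ elements of $X^+$, and let $V_1$ consist of their selector votes. Then $p$ loses $k$ points and each $g_A$ loses at least one, so $w$ is the unique winner of $(C,V_2)$. In the final against $p$, groups 2 and 3 give $w$ more than $\mu$ first places.

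From right to left: Some member of $L$ must be the unique winner of $(C,V_2)$. To overtake $p$, it needs $V_1$ to consist of $k$ selector votes. Then $w$ loses no point, so $w$ is that winner and every $g_A$ loses a point. The selected elements therefore meet every $A\in\mathcal A$. ∎

### 3.5 Upper Bounds

**Theorem 3.11.** *Each problem with a boldface entry in Table 1 belongs to the class shown, and is therefore complete for it.*

**Proof.** Let $p$ be the distinguished candidate, and let $m$ be the total number of candidates. We may assume that $k$ is at least 2 and at most the input length.

Call a level *decisive* if it is the first on which someone has a majority, or if it is $m$ and there is no such level. The winners are the candidates with the highest score on the decisive level. A *certificate* for an election is a level $\ell\le m$ and a candidate $d$ of that election such that:

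1. nobody has a majority on level $\ell-1$;
2. $d$ has a majority on level $\ell$, or $\ell=m$;
3. nobody has a higher level $\ell$ score than $d$.

These conditions hold exactly if $\ell$ is decisive and $d$ is a winner. The winners are then the candidates that tie with $d$ on level $\ell$. For an election without candidates, the certificate states this fact, which is checked candidate by candidate.

The constructive goal is that some $(\ell,p)$ is a certificate and everybody else has a lower level $\ell$ score. This is a list of comparisons.

The destructive goal needs only boundedly many comparisons. It holds exactly if $p$ is absent, or there are a level $\ell$ and a present candidate $d\ne p$ such that $p$ has no majority on level $\ell-1$, condition 2 holds, and $d$ scores at least as much as $p$ on level $\ell$. Indeed, the decisive level and any winner other than $p$ satisfy this. Conversely, if $p$ is the unique winner, the first two requirements force $\ell$ to be decisive, and then the third fails.

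Encode the action by $k$ blocks, each listing the available objects and a blank, with no object chosen twice. One more block holds a tuple $\gamma$ of boundedly many guesses, such as certificates and which part is small.

Call a quantity *$j$-linear* if it is an integer combination of nodes of weft at most $j$. Comparing such quantities takes weft $j+1$. Dependence on $\gamma$ costs no weft: multiply the terms for each value of $\gamma$ by its variable, using a binary AND, and add them up. We need two observations.

- Suppose all voters take part and each candidate's presence is $j$-linear. Then positions in votes are $j$-linear and scores are $(j+1)$-linear. Comparisons of scores have weft $j+2$.
- Suppose all candidates take part, and the voters are the chosen ones or the others. Then scores and the number of voters are 0-linear. Comparisons have weft 1.

Thus, if presence in the last round is $j$-linear and the guesses can be checked in weft $j+2$, Lemma 2.2 puts destructive control into $\mathrm{W_{maj}}[j+2]$ and constructive control into $\wedge\mathrm{W_{maj}}[j+2]$. In the constructive case, the check may itself be a list of circuits. All circuits below have polynomial size and bounded depth.

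*Adding or deleting candidates.* Here $j=0$.

*Partition under TP.* Guess a certificate for each subelection. A candidate survives if it is present there and ties with the guessed winner. For partition of voters this gives $j=1$, and the certificates are checked in weft 2. For either partition of candidates it gives $j=2$, and they are checked in weft 3.

*Constructive partition of candidates under TE.* For each subelection, also guess a second winner or claim that there is none. These guesses are checked by a list of weft-2 circuits. They determine the survivors, so $j=0$.

*Destructive partition of candidates under TE.* We adapt an observation of [HHM13] to a bounded budget. Let $k'=k$ for run-off partition and $k'=k+1$ otherwise. The chair succeeds if and only if $p$ is not the unique winner of some $(C',V)$ with $p\in C'$ and either $\|C-C'\|\le k$ or $\|C'\|\le k'$.

The condition is necessary because every subelection and every final has one of these sizes. For sufficiency, make $C'$ a subelection, except when $\|C'\|\le k'$ and there is no run-off. In that case give byes to $C'-\{p\}$. Then either $p$ is eliminated or the final is $(C',V)$. The condition describes a single election with $j=0$, using $k+1$ blocks for the action.

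*Adding or deleting voters, and partition of voters under TE.* Let $\gamma$ contain the number of chosen voters. For each election on a changed set of voters, let it also contain a certificate, the winner's score, and a second winner or the claim that there is none. These guesses determine whether the chair succeeds, and we keep only the successful $\gamma$.

Given $\gamma$, each condition to be checked concerns one score of one candidate. It depends only on which of the $k$ blocks supply a voter contributing to that score. The transversals violating it thus form a union of at most $2^k$ boxes. The same holds for a wrong number of blanks, and choosing a given voter in two given blocks is also a box.

A transversal avoids the box $\operatorname{miss}_A$ exactly if it meets $A$. These sets $A$, together with the blocks, form an equivalent Hitting Set instance with parameter $k+1$.

Completeness follows from Theorems 3.7–3.10 and from the W[2]-hardness of constructive control by adding and by deleting voters [EF10]. ∎

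## 4 Conclusions and Open Questions

We have extended the amount-of-action parameter to control by partition and classified the resulting problems for fallback voting, together with those for adding and deleting. All the partition problems are NP-complete under either tie-handling rule, but their parameterized classification depends on the rule. Unless $\mathrm{W}[2]=\mathrm{W}[3]$, partition of voters is strictly harder under TP than under TE. For partition of candidates, promoting ties moves the problem up two levels of the majority hierarchy.

We have not shown that any of these classes differ. By Corollary 3.3, $\mathrm{W}[2]=\mathrm{W_{maj}}[2]$ holds exactly if MaxCover has an FPT-reduction to Hitting Set. Does it? Is partition of candidates under TP hard for every W[$t$]? And what remains of the gap between TE and TP when the number of voters is a second parameter?

## References

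[ALW14] A. Abboud, K. Lewi, and R. Williams. Losing weight by gaining edges. In *Proc. ESA*, 2014.

[BCF+14] R. Bredereck, J. Chen, P. Faliszewski, J. Guo, R. Niedermeier, and G. Woeginger. Parameterized algorithmics for computational social choice: Nine research challenges. arXiv:1407.2143, 2014.

[Bei94] R. Beigel. When do extra majority gates help? Polylog($N$) majority gates are equivalent to one. *Computational Complexity*, 4, 1994.

[BMPS20] P. Barceló, M. Monet, J. Pérez, and B. Subercaseaux. Model interpretability through the lens of computational complexity. arXiv:2010.12265, 2020.

[BS09] S. Brams and R. Sanver. Voting systems that combine approval and preference. In *The Mathematics of Preference, Choice and Order*. Springer, 2009.

[BTT92] J. Bartholdi, C. Tovey, and M. Trick. How hard is it to control an election? *Mathematical and Computer Modelling*, 16(8/9):27–40, 1992.

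[DF99] R. Downey and M. Fellows. *Parameterized Complexity*. Springer, 1999.

[EF10] G. Erdélyi and M. Fellows. Parameterized control complexity in fallback voting. arXiv:1004.3659, 2010.

[EFRS15] G. Erdélyi, M. Fellows, J. Rothe, and L. Schend. Control complexity in Bucklin and fallback voting: A theoretical analysis. *Journal of Computer and System Sciences*, 81(4), 2015. See also arXiv:1103.2230.

[EHH15] G. Erdélyi, E. Hemaspaandra, and L. Hemaspaandra. More natural models of electoral control by partition. In *Proc. ADT*, 2015. arXiv:1410.2652.

[FFH+10] M. Fellows, J. Flum, D. Hermelin, M. Müller, and F. Rosamond. W-hierarchies defined by symmetric gates. *Theory of Computing Systems*, 46:311–339, 2010.

[HHM13] E. Hemaspaandra, L. Hemaspaandra, and C. Menton. Search versus decision for election manipulation problems. In *Proc. STACS*, 2013.

[HHR07] E. Hemaspaandra, L. Hemaspaandra, and J. Rothe. Anyone but him: The complexity of precluding an alternative. *Artificial Intelligence*, 171(5–6), 2007.

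[HMP+93] A. Hajnal, W. Maass, P. Pudlák, M. Szegedy, and G. Turán. Threshold circuits of bounded depth. *Journal of Computer and System Sciences*, 46(2), 1993.

[SF13] P. Skowron and P. Faliszewski. Approximating the MaxCover problem with bounded frequencies in FPT time. arXiv:1309.4405, 2013.
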